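# Sharp Orders of the Convergence Radius and the Barrier Update in a Full-Newton Step Algorithm for P\*(κ)-Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Zhang analysed a full-Newton step algorithm for the $P_*(\kappa)$-linear complementarity problem based on the transformation $\phi(t)=t^{5/2}$. They showed that one step is feasible within proximity $5/\sqrt{1+4\kappa}$ of the central path, but obtained convergence only within $1/(4(1+4\kappa))$. We prove that the worst-case radius of convergence has the first of these two orders in every dimension $n\ge2$. We also prove that the largest safe barrier update has order $1/\sqrt{(1+4\kappa)n}$. Hence, from a strictly feasible point of proximity at most $1/(800\sqrt{1+4\kappa})$, the same algorithm with a suitable update needs $O(\sqrt{(1+4\kappa)n}\log(n\mu_0/\varepsilon))$ Newton steps. Under an analogous starting condition, this bound extends to every transformation that is $C^2$ near 1 with $\phi'(1)>0$, and to Cartesian $P_*(\kappa)$ problems over symmetric cones.

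**Key words:** full-Newton step; interior-point method; $P_*(\kappa)$-linear complementarity problem; radius of convergence; iteration complexity

## 0 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for vectors with
$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0.\tag{P}$$
It is a $P_*(\kappa)$-LCP, where $\kappa\ge0$, if for every $a\in\mathbb R^n$
$$\sum_i\big(a_i(Ma)_i\big)_-\le(1+4\kappa)\sum_i\big(a_i(Ma)_i\big)_+ .$$
Throughout we write
$$K=\sqrt{1+4\kappa}.$$

Kojima et al. [1] show that an interior-point method (IPM) can reduce the gap of such a problem by a constant factor in $O(K^2\sqrt n)$ iterations. Darvay [2] obtained new search directions from an algebraic equivalent transformation (AET) of the centering equation. Kheirfam and Nasrollahi [3] used power functions for this purpose, and Grimes and Achache [4] applied $t^{5/2}$ to monotone LCPs. Illés et al. [5] treated a whole class of transformations for the $P_*(\kappa)$-LCP. Luo and Xiu [6] and Wang and Lesaja [7] studied the Cartesian $P_*(\kappa)$ problem over symmetric cones. The bounds in [5–7] are also at least linear in $\kappa$.

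Recently Ma, Végh and Vladu [8] gave the first improvement in $\kappa$. They need
$$O\big(\min\{K^2\sqrt n,\ Kn^{9/8}\}\big)$$
iterations per constant-factor reduction. To our knowledge this is the best bound in the literature.

Our starting point is the analysis of the direction $t^{5/2}$ by Wang and Zhang [9], which contains two different radii for the proximity measure $\delta$. Their Lemma 2 makes one full step feasible when $\delta<5/K$. Their Lemma 4 gives quadratic convergence when $\delta<1/(4K^2)$, and this leads to the barrier update $\theta=1/(36\sqrt{2n}\,K^2)$. We ask what the iteration does between the two radii.

In this paper we show that a step from $\delta>10/K^2$ can indeed increase $\delta$. Nevertheless, the iteration recovers from any starting proximity up to a constant multiple of $1/K$. For $n\ge2$, the worst-case radius of convergence $R$ and the largest safe update $\Theta$, defined in Section 2, satisfy
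$$\frac1{800K}\le R(n,\kappa)\le\frac5K,\qquad \frac1{4000K\sqrt n}\le\Theta(n,\kappa)\le\frac8{K\sqrt n}.$$
So, given a starting point with $\delta\le1/(800K)$, the algorithm of [9] needs only $O(K\sqrt n)$ steps per constant-factor reduction. This improves the order in [8] by the factor $\min\{K,n^{5/8}\}$.

The idea of following Newton's method for a $P_*(\kappa)$-LCP in a changing norm is due to [8], where the norm is given by diagonal weights. Judging a residual by the correction it produces goes back to the affine invariant theory of Deuflhard and Heindl [10]. Our norm is built from the earlier Newton steps. The main new ingredient is Lemma 3, a fixed-point construction which shows that the residual left by a Newton step is not amplified by $K$ again.

Section 1 fixes the linear algebra, and Section 2 recalls the algorithm. Section 3 proves feasibility, convergence and the iteration bound, and then treats other transformations and symmetric cones. Section 4 gives the matching examples, and Section 5 concludes.

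**Notations:** Products, powers, maxima and inequalities of vectors in $\mathbb R^n$ are componentwise. We write $t_\pm=\max\{\pm t,0\}$, $e$ for the all-one vector, and $\|\cdot\|$ for the Euclidean norm.

## 1 Preliminaries

A pair $(x,s)$ is strictly feasible if $s=Mx+q$, $x>0$ and $s>0$. If such a pair exists, then for every $\mu>0$ exactly one strictly feasible pair satisfies $xs=\mu e$ [1]. It is called the $\mu$-center.

To cover symmetric cones later, we set up the linear algebra on a product $V=V_1\times\dots\times V_n$ of Euclidean spaces. For (P), every $V_i$ is $\mathbb R$. For $f\in V$ let $|f|=(\|f_i\|)_i\in\mathbb R^n$. For $z=(a,b)\in V\times V$ let
$$\pi(z)=(\langle a_i,b_i\rangle)_i\in\mathbb R^n,\qquad \beta(z)=K\,\|\pi(z)_+\|_1^{1/2}.$$
Let $\mathcal L=\{(a,Ma):a\in V\}$ be the graph of a linear map $M:V\to V$. The (Cartesian) $P_*(\kappa)$ property, assumed from now on, reads
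$$\|\pi(z)_-\|_1\le\beta(z)^2\qquad(z\in\mathcal L).\tag{1}$$

A *scaling* is an invertible block-diagonal map $D:V\to V$. Put
$$P_Dz=D^{-1}a+D^Tb,\qquad Q_Dz=D^{-1}a-D^Tb,\qquad |z|_D=\max\{|P_Dz|,|Q_Dz|\}.$$
Then
$$4\pi(z)=|P_Dz|^2-|Q_Dz|^2,\qquad |z|_D^2=|P_Dz|^2+4\pi(z)_-.\tag{2}$$
If $V=\mathbb R^n$ and $D=\operatorname{diag}(d)$ with $d>0$, then $|z|_D=|a|/d+d|b|$.

The following estimates are standard.

**Lemma 1** For $z\in\mathcal L$ we have $\beta(z)\le\frac K2\|P_Dz\|$ and $\|Q_Dz\|\le K\|P_Dz\|$. In particular, $P_D:\mathcal L\to V$ is bijective.

**Proof** By (2), $4\pi(z)_+\le|P_Dz|^2$, which gives the first inequality. By (1) and (2),
$$\|Q_Dz\|^2\le\|P_Dz\|^2+4(K^2-1)\|\pi(z)_+\|_1\le K^2\|P_Dz\|^2 .$$
Hence $P_D$ is injective on $\mathcal L$, and $\dim\mathcal L=\dim V$. ∎

## 2 Search Directions and Problem Statement

For a strictly feasible pair of (P) and $\mu>0$, put
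$$v=\sqrt{xs/\mu},\qquad d=\sqrt{x/s},\qquad d_x=v\Delta x/x,\qquad d_s=v\Delta s/s .$$
Newton's method for $\phi(xs/\mu)=\phi(e)$ gives
$$\Delta s=M\Delta x,\qquad d_x+d_s=p(v),\qquad p(t)=\frac{\phi(1)-\phi(t^2)}{t\,\phi'(t^2)}.\tag{3}$$
With $D=\operatorname{diag}(d)$ and $z=(\Delta x,\Delta s)/\sqrt\mu$, this says that $z\in\mathcal L$ and $P_Dz=p(v)$. Moreover $|z|_D=|d_x|+|d_s|$.

Except in Section 3.4 we take $\phi(t)=t^{5/2}$. As in [9],
$$p(v)=\tfrac25(v^{-4}-v),\qquad \delta(xs;\mu)=\|v^{-4}-v\|=\tfrac52\|p(v)\|.$$

> **Algorithm 1** (Wang and Zhang [9])
>
> **Input:** $\varepsilon>0$, $\theta\in(0,1)$, $\mu_0>0$, and a strictly feasible pair $(x^0,s^0)$.
>
> For $k=0,1,\dots$, while $n\mu_k\ge\varepsilon$:
> 1. Solve (3) at $(x^k,s^k,\mu_k)$.
> 2. Set $(x^{k+1},s^{k+1})=(x^k+\Delta x,\ s^k+\Delta s)$ and $\mu_{k+1}=(1-\theta)\mu_k$.

We write $\delta_k=\delta(x^ks^k;\mu_k)$. By *the iteration* we mean Algorithm 1 without its stopping test, with $\theta=0$ also allowed. We study two quantities, each referring to all $P_*(\kappa)$-LCPs of dimension $n$.

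- $R(n,\kappa)$ is the supremum of all $\tau$ such that, for $\theta=0$ and $\delta_0\le\tau$, the iteration always stays strictly feasible and converges to the $\mu_0$-center.
- $\Theta(n,\kappa)$ is the supremum of all $\theta\in(0,1)$ such that the iteration, started at a $\mu_0$-center, always stays strictly feasible.

## 3 Analysis of the Algorithm

### 3.1 Feasibility Analysis of the Algorithm

We first describe one step componentwise, without taking norms.

**Lemma 2** Let $m=|d_x|+|d_s|$ satisfy $\|m\|_\infty\le1/500$, and let $0\le\theta\le1/1000$. Then the full step is strictly feasible. The scaling $D'$ and the vector $v'$ after the step and the update of $\mu$ satisfy
$$|P_{D'}y-P_Dy|\le m\,|y|_D,\qquad |Q_{D'}y-Q_Dy|\le m\,|y|_D\qquad(y\in\mathcal L),\tag{4}$$
$$|p(v')|\le1.1\,(m^2+\theta e).\tag{5}$$

**Proof** We argue in one coordinate. Since $|v-1|\le|v^{-4}-v|$ and $|p(v)|\le m$, we have $|v-1|\le1/200$. The new iterates $x(v+d_x)/v$ and $s(v+d_s)/v$ are therefore positive.

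The ratio $(d'/d)^2=(v+d_x)/(v+d_s)$ and its inverse are at most $1+2m$. So $d'/d$ and $d/d'$ differ from 1 by at most $m$, which gives (4).

Let $h(t)=\frac35t^2+\frac25t^{-3}-1$, so that $h(1)=h'(1)=0$. For $|t-1|\le1/200$ we have $0<h''(t)\le6.13$ and $|p'(t)|\ge1.96$. Hence $0\le h(v)\le0.8\,p(v)^2$. By (3),
$$(1-\theta)v'^2=v^2+vp(v)+d_xd_s=1+h(v)+d_xd_s .$$
As $|d_xd_s|\le m^2/4$, this gives
$$v'^2\ge0.99,\qquad |v'^2-1|\le\frac{1.05m^2+\theta}{1-\theta}.$$
The function $t\mapsto p(\sqrt t)$ vanishes at 1 and is $1.04$-Lipschitz on $[0.99,\infty)$. This proves (5). ∎

### 3.2 Convergence Analysis of the Algorithm

Lemma 1 bounds $\|m\|$ by a multiple of $K\delta$. Applying it again to the residual $m^2$ in (5) costs another factor $K$, which leads to the radius $K^{-2}$. To avoid this loss, we write each Newton step as a sum of elements of $\mathcal L$ and apply (1) to the summands separately.

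A *bundle* $Z$ is a finite list of elements of $\mathcal L$, and $\Sigma Z$ denotes their sum. For $z\in\mathcal L$ let
$$\rho(z)=\frac{\pi(z)_-}{5\beta(z)},$$
with $\rho(z)=0$ if $\beta(z)=0$. For a bundle define
$$\beta(Z)=\sum_{z\in Z}\beta(z),\quad \rho(Z)=\sum_{z\in Z}\rho(z),\quad \ell_D(Z)=\sum_{z\in Z}|P_Dz|,\quad |Z|_D=\sum_{z\in Z}|z|_D .$$
The first quantity is a number and the other three lie in $\mathbb R^n_+$. All four are positively homogeneous, and the first two do not depend on $D$. By (1), (2) and the Cauchy–Schwarz inequality,
$$\|\rho(Z)\|_1\le\tfrac15\beta(Z),\qquad |Z|_D\le\ell_D(Z)+\sqrt{20\,\beta(Z)\,\rho(Z)}.\tag{6}$$

We shall use the following *splitting*. If $|f|\le\sum_jg^j$ with $g^j\in\mathbb R^n_+$, then dividing each block of $f$ proportionally gives $f=\sum_jf^j$ with $|f^j|\le g^j$ and $\sum_j|f^j|=|f|$.

**Lemma 3** Let $Z$ be a bundle and $D$ a scaling, and let $f\in V$ satisfy $|f|\le\rho(Z)$. Then there is a bundle $Y$ with
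$$\beta(Y)\le\tfrac12\beta(Z),\qquad |f-P_D\Sigma Y|\le2\ell_D(Z),\qquad \ell_D(Y)\le|f|+\ell_D(Z).$$

**Proof** By splitting, we may assume that $Z$ has one element $z$. We may also assume $\beta:=\beta(z)>0$, since otherwise $f=0$ and the empty bundle works. We drop the index $D$ and put $p=Pz$, $w=Qz$. By (1) and (2), $\pi_i(z)_-\le\min\{\beta^2,\|w_i\|^2/4\}$. Hence
$$\|f_i\|\le\frac{\|w_i\|^2}{20\beta},\qquad \|f_i\|\le\frac{\|w_i\|}{10}.\tag{7}$$

Until Step 4 we assume that $M$ is *strict*, meaning that $y\in\mathcal L$ and $\pi(y)\le0$ imply $y=0$.

*Step 1: a family of equations.* Let
$$J=\{i:\|p_i\|<\|w_i\|/10\},\qquad \lambda_i=\min\{1,\|w_i\|^2/\|p_i\|^2\},$$
with $\lambda_i=1$ if $p_i=0$. For $y\in\mathcal L$, let $c_i(y)$ be the point of $[0,1]$ nearest to $\langle(Qy)_i,w_i\rangle/\|w_i\|^2$, with $c_i(y)=0$ if $w_i=0$. Put $T(c)=\min\{c,1-c\}$ and
$$B=\{\sigma\in V:\ \|\sigma_i\|\le\|w_i\|/2\text{ for }i\in J,\ \ \sigma_i=0\text{ for }i\notin J\}.$$
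For $t\in[0,1]$ and $\sigma\in B$, consider the equations
$$(Py)_i=\big((1-\lambda_i)t+\lambda_ic_i(y)\big)p_i+T(c_i(y))\,\sigma_i,\qquad i=1,\dots,n,\tag{8}$$
in the unknown $y\in\mathcal L$. The right side is bounded and continuous in $y$, and $P$ is bijective. So Brouwer's theorem gives a solution. Note that $y=0$ is a solution for $t=0$, and $y=z$ is a solution for $t=1$.

*Step 2: the solution moves with bounded speed.* Let $y,y'$ solve (8) for $t,t'$ and the same $\sigma$. Put $\Delta t=t-t'$ and $\Delta c_i=c_i(y)-c_i(y')$. Since $\|(Q(y-y'))_i\|\ge\|w_i\|\,|\Delta c_i|$, identity (2) gives
$$4\pi_i(y-y')\le\|(P(y-y'))_i\|^2-\|w_i\|^2\Delta c_i^2 .$$
There are three cases.

- Suppose $\|p_i\|>\|w_i\|$. By convexity, $\|(P(y-y'))_i\|^2\le\big((1-\lambda_i)\Delta t^2+\lambda_i\Delta c_i^2\big)\|p_i\|^2$. Hence $\pi_i(y-y')\le\pi_i(z)\Delta t^2$.
- Suppose $\|p_i\|\le\|w_i\|$ and $i\notin J$. Then $\lambda_i=1$ and $\sigma_i=0$, so $\pi_i(y-y')\le0$.
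- Suppose $i\in J$. Then $\|(P(y-y'))_i\|\le(\frac1{10}+\frac12)\|w_i\|\,|\Delta c_i|$, so $\pi_i(y-y')\le-\frac4{25}\|w_i\|^2\Delta c_i^2$.

Summing the positive parts and then applying (1) to $y-y'$, we obtain
$$\beta(y-y')\le\beta\,|\Delta t|,\qquad |\Delta c_i|\le\frac{5\beta}{2\|w_i\|}\,|\Delta t|\quad(i\in J).\tag{9}$$
For $t=t'$, strictness gives $y=y'$. Thus (8) has a unique solution $y(t,\sigma)$. This function is bounded and has a closed graph, so it is continuous.

*Step 3: choice of $\sigma$.* For $i\in J$, the function $t\mapsto c_i(y(t,\sigma))$ goes from 0 to 1 with the Lipschitz constant in (9). Since $\int_0^1T(c)\,dc=\frac14$, a change of variables gives
$$A_i(\sigma):=\int_0^1T\big(c_i(y(t,\sigma))\big)\,dt\ \ge\ \frac{\|w_i\|}{10\beta}.$$
By (7), $\|f_i\|/A_i(\sigma)\le\|w_i\|/2$. So $\sigma\mapsto(f_i/A_i(\sigma))_{i\in J}$, extended by zero, maps $B$ continuously into itself. By Brouwer's theorem there is $\sigma\in B$ with $A_i(\sigma)\sigma_i=f_i$ for all $i\in J$.

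Write $y(t)=y(t,\sigma)$. The coefficient of $p_i$ in (8) lies in $[0,1]$. For $i\notin J$ we have $\|f_i\|\le\|p_i\|$ by (7). Also $\beta(y(t))\le\beta t$ by (9). Therefore
$$\int_0^1\beta(y(t))\,dt\le\frac\beta2,\qquad \Big|f-\int_0^1Py(t)\,dt\Big|\le2|p|,\qquad \int_0^1|Py(t)|\,dt\le|f|+|p| .$$
By Carathéodory's theorem, the integral of the continuous map $t\mapsto(\beta(y(t)),Py(t),|Py(t)|)$ is a convex combination of its values at finitely many points $t_j$, with weights $\omega_j$. The number of points is bounded in terms of $\dim V$. The bundle $Y=(\omega_jy(t_j))_j$ has the required properties.

*Step 4: removing strictness.* For $\gamma>0$, passing from $M$ to $M+\gamma I$ adds $\gamma\|a_i\|^2$ to each $\pi_i$, so (1) is preserved. The new map is strict. Indeed, if $\pi(a,Ma)+\gamma|a|^2\le0$, then (1) forces $\pi(a,Ma)=0$, and so $a=0$.

Write $z=(a,b)$ and $z_\gamma=(a,b+\gamma a)$. As $\beta>0$, we have $\rho(z_\gamma)\to\rho(z)$ when $\gamma\to0$. Choose $f_\gamma\to f$ with $|f_\gamma|\le\rho(z_\gamma)$, and apply the strict case. The resulting bundles have bounded length, and their elements are bounded by Lemma 1. Any limit point is a bundle as required. ∎

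Bundles $Z_j$ with $\beta(Z_j)\le1$, finite in number, and weights $W_j\ge1$ define a norm on $\mathbb R^n$:
$$N(f)=\min\Big\{K\|g\|+\sum_j\alpha_jW_j:\ |f|\le g+\sum_j\alpha_j\rho(Z_j),\ g\ge0,\ \alpha_j\ge0\Big\}.\tag{10}$$
For $f\in V$ we put $N(f)=N(|f|)$. This norm is monotone in $|f|$, and for $f,f'\in\mathbb R^n$
$$\|f\|\le N(f)\le K\|f\|,\qquad N(\rho(Z_j))\le W_j,\qquad N(ff')\le\sqrt{N(f^2)N(f'^2)}.\tag{11}$$
The first inequality uses (6). The last follows from $2|ff'|\le tf^2+f'^2/t$ by optimizing over $t>0$.

The next lemma solves the Newton system in this norm with constants independent of $K$.

**Lemma 4** Suppose that $N(\ell_D(Z_j))\le W_j/5$ for all $j$. Then for every $f\in V$ there is a bundle $Y$ with
$$P_D\Sigma Y=f,\qquad \beta(Y)\le N(f),\qquad N(\ell_D(Y))\le2N(f).$$

**Proof** Take optimal $g$ and $\alpha_j$ in (10). Split $f=\tilde f+\sum_jf^j$ with $|\tilde f|\le g$ and $|f^j|\le\rho(\alpha_jZ_j)$. Let $Y'$ consist of $P_D^{-1}\tilde f$ and the bundles that Lemma 3 provides for the pairs $(\alpha_jZ_j,f^j)$. Put $f'=f-P_D\Sigma Y'$.

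By hypothesis, $N\big(\sum_j\alpha_j\ell_D(Z_j)\big)\le N(f)/5$. Lemmas 1 and 3 therefore give
$$\beta(Y')\le\tfrac12N(f),\qquad N(\ell_D(Y'))\le\tfrac65N(f),\qquad N(f')\le\tfrac25N(f).$$
Repeat the construction on the remainder, for $\nu$ rounds in all. Let $Y$ be the union of the bundles obtained, together with $P_D^{-1}$ of the last remainder. Then $P_D\Sigma Y=f$. Summing the geometric series gives
$$N(\ell_D(Y))\le\big(2-(\tfrac25)^\nu\big)N(f),\qquad \beta(Y)\le\big(\tfrac56+\tfrac K2(\tfrac25)^\nu\big)N(f).$$
A large $\nu$ completes the proof. ∎

We now keep one bundle for each past step and double its weight at every iteration.

**Lemma 5** Let $D_0,\dots,D_k$ be scalings and $z_0,\dots,z_k\in\mathcal L$. Put $p_j=P_{D_j}z_j$ and $m_j=|z_j|_{D_j}$. Suppose that, for some $L>0$, some $g\in\mathbb R^n_+$ and all $j<k$:

(i) inequalities (4) hold with $(D,D',m)=(D_j,D_{j+1},m_j)$;

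(ii) $|p_{j+1}|\le Lm_j^2+g$.

Define
$$\eta_0=K\|p_0\|,\qquad \eta_{j+1}=800L\eta_j^2+K\|g\|.$$
If $\eta_j\le1/2000$ for all $j<k$, then $\|p_j\|\le\eta_j$ and $\|m_j\|\le4\eta_j$ for all $j\le k$.

**Proof** Write $\ell_j$ for $\ell_{D_j}$. We construct bundles $Z_0,Z_1,\dots$ in turn. Let $N_j$ be the norm (10) formed from the bundles $Z_i$, $i<j$, with weights $2^{j-i+4}$. Thus $N_0=K\|\cdot\|$ and $N_{j+1}\le2N_j$. We require
$$N_j(p_j)\le\eta_j,\qquad z_j=\eta_j\Sigma Z_j,\qquad \beta(Z_j)\le1,\qquad N_j(\ell_j(Z_j))\le2.\tag{12}$$

*Consequences of (12).* Put $u_j=|Z_j|_{D_j}$. By (11), $\|\ell_j(Z_j)\|\le2$. By (6),
$$u_j\le\ell_j(Z_j)+\sqrt{20\rho(Z_j)},\qquad\text{so}\qquad u_j^2\le11\,\ell_j(Z_j)^2+22\,\rho(Z_j).$$
Here $N_{j+1}(\ell_j(Z_j)^2)\le2N_{j+1}(\ell_j(Z_j))\le8$ and $N_{j+1}(\rho(Z_j))\le32$. Hence
$$m_j\le\eta_ju_j,\qquad \|u_j\|\le4,\qquad N_{j+1}(u_j^2)\le88+704<800.\tag{13}$$
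In particular, (12) implies the assertion for the index $j$.

*Construction.* Suppose that (12) holds for all $j<k$; we establish it for $k$. For $k=0$ we have $N_0(p_0)=\eta_0$. For $k\ge1$, (ii) and (13) give $N_k(p_k)\le\eta_k$.

We check the hypothesis of Lemma 4 for $N_k$ and $D_k$. Fix $j<k$ and let $W=2^{k-j+4}$. For $l<k$ we have $\|m_l\|_\infty\le0.002$, so (i) gives $|y|_{D_{l+1}}\le1.002\,|y|_{D_l}$ on $\mathcal L$. Summing the changes in (4), we get
$$\ell_k(Z_j)\le\ell_j(Z_j)+\sum_{l=j}^{k-1}1.002^{\,l-j}\,\eta_l\,u_lu_j .$$
By (12), $N_k(\ell_j(Z_j))\le2^{k-j+1}=W/8$. By (11) and (13),
$$N_k(u_lu_j)\le800\cdot2^{(k-l-1)/2}\,2^{(k-j-1)/2}=25\,W\,2^{-(l-j)/2}.$$
Since $\sum_{i\ge0}(1.002/\sqrt2)^i<4$, it follows that
$$N_k(\ell_k(Z_j))\le\frac W8+\frac{25\cdot4}{2000}\,W<\frac W5 .$$

Lemma 4 now gives a bundle $Y$ for $f=p_k$, and $\Sigma Y=z_k$ by Lemma 1. Take $Z_k=Y/\eta_k$, or the empty bundle if $\eta_k=0$. Then (12) holds for $k$. ∎

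**Theorem 1** Let $(x^0,s^0)$ be strictly feasible for a $P_*(\kappa)$-LCP, and suppose that
$$\delta_0\le\frac1{800K},\qquad 0\le\theta\le\frac1{4000K\sqrt n}.$$
Then all iterates are strictly feasible and satisfy $\delta_k\le1/800$. If $\theta=0$, they converge to the $\mu_0$-center, and
$$\delta_k\le\frac1{400}\,(400K\delta_0)^{2^k}.$$

**Proof** Take $L=1.1$ and $g=1.1\,\theta e$ in Lemma 5. Then
$$\eta_0=\tfrac25K\delta_0\le\tfrac1{2000},\qquad \eta_{k+1}=880\,\eta_k^2+1.1\,K\theta\sqrt n .$$
Since $880/2000^2+1.1/4000<1/2000$, every $\eta_k$ is at most $1/2000$.

Let $z_j$ be the $j$-th Newton step divided by $\sqrt{\mu_j}$, and let $D_j$ be the $j$-th scaling. Suppose that the iterates up to index $k$ are strictly feasible and that (i) and (ii) hold for $j<k$. Lemma 5 gives $\|m_k\|\le1/500$. By Lemma 2, the next iterate is strictly feasible, and (i) and (ii) hold for $j=k$. By induction the iteration is well defined, and $\delta_k\le\frac52\eta_k\le1/800$.

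If $\theta=0$, then $1000\eta_{k+1}\le(1000\eta_k)^2$ and $1000\eta_0=400K\delta_0\le\frac12$. This gives the stated estimate. It also gives $\sum_k\|m_k\|<\infty$, so the relative changes of $x$ and $s$ are summable. The iterates therefore converge to a strictly feasible pair with $\delta=0$. ∎

### 3.3 Complexity Analysis of the Algorithm

**Theorem 2** Let $(x^0,s^0)$ be strictly feasible for a $P_*(\kappa)$-LCP, with $\delta_0\le1/(800K)$. Let $\theta=1/(4000K\sqrt n)$ and $0<\varepsilon\le n\mu_0$. Then Algorithm 1 stops after at most
$$1+4000\sqrt{(1+4\kappa)n}\,\log\frac{n\mu_0}{\varepsilon}$$
iterations, at a strictly feasible pair with $x^Ts\le2\varepsilon$.

**Proof** The count follows from $\mu_k\le\mu_0\exp(-k\theta)$. By Theorem 1 the iterates are strictly feasible and $\|v-e\|_\infty\le\delta_k\le1/800$. Hence $(x^k)^Ts^k=\mu_k\|v\|^2\le2n\mu_k$. ∎

### 3.4 Other Transformations and Symmetric Cones

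Lemmas 1 and 3–5 involve neither $\phi$ nor the dimensions of the blocks. Only Lemma 2 has to be replaced.

Let each $V_i$ be a Euclidean Jordan algebra of rank $r_i$, with the trace inner product and unit $e_i$. Put $r=\sum_ir_i$ and $e=(e_i)_i$. The problem is to find $x,s$ in the cone of squares with $s=Mx+q$ and $\langle x,s\rangle=0$, where $M$ satisfies (1). Problem (P) is the case $V_i=\mathbb R$, $r=n$.

We use the following standard facts [11, 12], where $U$ denotes the quadratic representation.

- We have $\|y\circ y'\|\le\|y\|\,\|y'\|$.
- For interior points $x,s$, the unique interior point $w$ with $U(w)s=x$ is $w=U(x^{1/2})\big(U(x^{1/2})s\big)^{-1/2}$.
- A product of maps $U(y)$ with interior $y$ can be written as $U(y')O$, where $y'$ is interior and $O$ is an orthogonal automorphism of the algebra.

The full Nesterov–Todd step takes $D=U(w^{1/2})$ and $v=D^{-1}x/\sqrt\mu=D^Ts/\sqrt\mu$. It then solves $P_Dz=p(v)$ for $z=(\Delta x,\Delta s)/\sqrt\mu\in\mathcal L$, where the function $p$ of (3) acts on eigenvalues. By the last two facts, any product $D$ of maps $U(y)$ with $D^{-1}x=D^Ts$ gives the same step.

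**Theorem 3** Let $\phi$ be $C^2$ near 1 with $\phi'(1)>0$. There is $c>0$, depending only on $\phi$, with the following property. If $M$ satisfies (1), the starting pair is strictly feasible, and
$$\|v^0-e\|\le\frac cK,\qquad 0\le\theta\le\frac c{K\sqrt r},$$
then the iteration with full Nesterov–Todd steps stays strictly feasible, and $\langle x^k,s^k\rangle\le2r\mu_k$. For $\theta=c/(K\sqrt r)$ and $\varepsilon\le r\mu_0$, it reaches gap $\varepsilon$ in $O(\sqrt{(1+4\kappa)r}\log(2r\mu_0/\varepsilon))$ steps.

**Proof** All implied constants depend only on $\phi$. Consider one step with $m=|z|_D$. Assume that $\|v-e\|$, $\|m\|$ and $\theta\sqrt r$ are at most a small constant $c_1\le1/4$. Taylor's formula gives $p(t)=2(1-t)+O((1-t)^2)$. Hence
$$\|v_i-e_i\|\le\|p(v)_i\|\le3\|v_i-e_i\|,\qquad \|p(v)_i\|\le m_i .$$

We work in one block and omit its index. Put $d_x=D^{-1}\Delta x/\sqrt\mu$ and $d_s=D^T\Delta s/\sqrt\mu$. Write the scaled new iterates as $v+d_x=e+\xi$ and $v+d_s=e+\zeta$. Then
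$$\xi,\zeta=O(m),\qquad \|\xi-\zeta\|\le m,\qquad \xi+\zeta=2(v-e)+p(v)=O(m^2).$$
In particular, the step is strictly feasible.

For small $y,y'$ we have, independently of the rank,
$$(e+y)^{\pm1/2}=e\pm\tfrac12y+O(\|y\|^2),$$
$$U(e+y)(e+y')=e+2y+y'+O(\|y\|^2+\|y'\|^2),$$
$$\|U(e+y)-I\|\le2\|y\|+3\|y\|^2.$$
The first follows from the spectral decomposition. The other two follow from $U(e+y)a=a+2y\circ a+U(y)a$ and $U(y)e=y^2$.

So the scaling point of the pair $(e+\xi,e+\zeta)$ is $\bar w=e+\frac12(\xi-\zeta)+O(m^2)$. We take $D'=D\,U(\bar w^{1/2})$ as the next scaling. Then
$$\|U(\bar w^{\pm1/2})-I\|\le\tfrac m2+O(m^2),$$
$$\sqrt{1-\theta}\;v'=U(\bar w^{1/2})(e+\zeta)=e+\tfrac12(\xi+\zeta)+O(m^2)=e+O(m^2).$$
Every $y=(a,b)$ satisfies $|D^{-1}a|+|D^Tb|\le\sqrt2\,|y|_D$. So the first estimate implies (4) when $c_1$ is small. The second gives a constant $C\ge1$ with
$$\|v_i'-e_i\|\le C(m_i^2+\theta\sqrt{r_i}).\tag{14}$$

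Put $\eta^*=\min\{1/2000,\ c_1/4,\ 1/(4800C)\}$ and $c=\eta^*/(6C)$. Use Lemma 5 with $L=3C$ and $g=3C\theta(\sqrt{r_i})_i$. Then $\eta_0\le3c\le\eta^*$, and inductively
$$\eta_{k+1}\le2400C\eta_k^2+3Cc\le\eta^* .$$
The induction in the proof of Theorem 1 now applies. At each step Lemma 5 gives $\|m\|\le4\eta^*\le c_1$. Then (14) gives $\|v'-e\|\le C(16\eta^{*2}+c)\le c_1$, and hence also condition (ii). Finally, $\langle x,s\rangle=\mu\|v\|^2\le\mu(\sqrt r+\frac14)^2\le2r\mu$. ∎

## 4 Worst-Case Examples

One family of matrices shows that both orders in Theorem 1 are optimal. For $n\ge2$, let $e_n$ now denote the last coordinate vector, and put
$$u=\frac{(1,\dots,1,0)^T}{\sqrt{n-1}},\qquad M=I+2K\,e_nu^T .$$
We have $a_i(Ma)_i=a_i^2$ for $i<n$, and
$$a_n(Ma)_n\ge-K^2(u^Ta)^2\ge-K^2\sum_{i<n}a_i^2 .$$
Hence $M$ is a $P_*(\kappa)$ matrix. In both examples $\mu_0=1$ and $q=s^0-Mx^0$.

**Example 1** Let $x^0=s^0=(t,\dots,t,1)^T$ with $0<t\le1$. Then $\delta_0=\sqrt{n-1}\,(t^{-4}-t)$ takes every value in $[0,\infty)$. System (3) gives
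$$d_x=\frac{\delta_0}5(u-Ke_n),\qquad d_s=\frac{\delta_0}5(u+Ke_n).$$
Thus $x^1_n=1-K\delta_0/5$, and the step is not strictly feasible when $\delta_0\ge5/K$.

For $\delta_0<5/K$ and $\theta=0$, put $y=K^2\delta_0^2/25$. Then $x_n^1s_n^1=1-y$, and
$$\delta_1\ge(1-y)^{-2}-(1-y)^{1/2}\ge\tfrac52y=\frac{K^2\delta_0^2}{10}.$$
So the proximity increases whenever $10/K^2<\delta_0<5/K$. An argument that requires $\delta$ to decrease at every step cannot reach a radius beyond order $K^{-2}$.

**Example 2** Let $x^0=s^0=e$, which is the $\mu_0$-center. The first step is zero. The second satisfies
$$\Delta x+\Delta s=-\gamma e,\qquad \gamma=\tfrac25\big(1-(1-\theta)^{5/2}\big)\ge\tfrac25\theta .$$
Solving gives $\Delta x_i=-\gamma/2$ for $i<n$, and
$$\Delta s_n=-\frac\gamma2\big(1+K\sqrt{n-1}\big)\le-\frac{\theta K\sqrt n}{5\sqrt2}.$$
If $8/(K\sqrt n)\le\theta<1$, then $\Delta s_n<-1$ and the step is infeasible.

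Together with Theorem 1, these examples prove the following.

**Theorem 4** For all $n\ge2$ and $\kappa\ge0$,
$$\frac1{800}\le\sqrt{1+4\kappa}\;R(n,\kappa)\le5,\qquad \frac1{4000}\le\sqrt{(1+4\kappa)n}\;\Theta(n,\kappa)\le8 .$$

## 5 Conclusion

For the direction $\phi(t)=t^{5/2}$, the radius of convergence has the same order as the radius within which one full step is feasible. The largest safe barrier update has order $1/\sqrt{(1+4\kappa)n}$. Thus the linear dependence on $\kappa$ in [9] comes from measuring each step by $\delta$ alone, and it disappears with a different choice of $\theta$.

The results assume that $\kappa$ is known and that a strictly feasible, nearly centered pair is given. The examples limit this algorithm only, and say nothing about other methods for (P). The constants were chosen to keep the proofs short, and the update in Theorem 2 exceeds that of [9] only for $\kappa$ above roughly $1550$. The exact constants in Theorem 4, and their dependence on $\phi$, remain open.

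## References

[1] Kojima M, Megiddo N, Noma T, Yoshise A. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538. Springer, 1991.

[2] Darvay Z. New interior point algorithms in linear programming. *Advanced Modeling and Optimization*, 2003, 5: 51–92.

[3] Kheirfam B, Nasrollahi A. A full-Newton step interior-point method based on a class of specific algebra transformation. *Fundamenta Informaticae*, 2018. DOI: 10.3233/FI-2018-1747.

[4] Grimes W, Achache M. A path-following interior-point algorithm for monotone LCP based on a modified Newton search direction. *RAIRO Operations Research*, 2023, 57: 1059–1073.

[5] Illés T, Rigó P R, Török R. Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of algebraically equivalent transformations. *Journal of Optimization Theory and Applications*, 2024, 202: 27–49.

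[6] Luo Z Y, Xiu N H. Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. *Science in China Series A*, 2009, 52: 1769–1784.

[7] Wang G Q, Lesaja G. Full Nesterov–Todd step feasible interior-point method for the Cartesian $P_*(\kappa)$-SCLCP. *Optimization Methods and Software*, 2013, 28: 600–618.

[8] Ma H, Végh L A, Vladu A. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[9] Wang L, Zhang M W. A full-Newton step interior-point algorithm for the $P_*(\kappa)$-linear complementarity problem based on a new search direction (title translated from the Chinese).

[10] Deuflhard P, Heindl G. Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM Journal on Numerical Analysis*, 1979, 16: 1–10.

[11] Faraut J, Korányi A. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

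[12] Faybusovich L. A Jordan-algebraic approach to potential-reduction algorithms. *Mathematische Zeitschrift*, 2002, 239: 117–129.
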